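# On Systems of Sum Constraints: Joint Relaxation and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global constraint *sum* adds up the terms whose indices lie in a set chosen by an index variable. Yunes found its convex hull for nonnegative terms without upper bounds, with the index variable projected out. We find the closed convex hull of any number of sum constraints that share their terms and their list of index sets, and whose index variables are all different. The index variables are retained. Every term must have a finite lower bound, and the sets containing a nonconstant term with a finite upper bound must form an initial or a final segment of the list. Under these assumptions, separation and linear optimization take polynomial time. For the $n$ prefix sums of a scheduling model, with finite bounds and fixed costs, we obtain an exact formulation of size $O(n^3)$ for the relaxation that omits position windows and the link between terms and tasks. Linear optimization becomes NP-hard if the segment condition is dropped or windows are added.

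## 1 Introduction

A sum constraint requires $z=\sum_{i\in S_y}x_i$, where the index $y$ is itself a variable. Yunes [18, Theorem 1] proved that, for $x\ge0$, its convex hull in the space of $x$ and $z$ is given by

$$\sum_{i\in\bigcap_jS_j}x_i\;\le\;z\;\le\sum_{i\in\bigcup_jS_j}x_i\,.\tag{1}$$

In the scheduling model that motivated this result, many such constraints act on the same terms. Those terms are bounded, and the index variables take distinct values and appear in other constraints. Relaxation (1) uses none of this information.

Our main result, Theorem 1, accounts for these features simultaneously, and has (1) as a special case. The index sets are arbitrary, apart from a monotonicity condition on the nonconstant terms with finite upper bounds. The system is a disjunction with up to factorially many alternatives, yet its hull can be separated by one linear program of polynomial size. The proof rests on the fact that certain assignment problems keep their value when permutation matrices are relaxed to alternating sign matrices. We also show that the hull can be strictly tighter than the intersection of the exact hulls of the individual constraints, even after a round of reformulation-linearization.

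Section 2 defines the systems and recalls the application, and Sect. 3 reviews earlier work. Section 4 derives the convex hull. Section 5 gives a compact formulation for the scheduling objective and compares it with other relaxations. Section 6 treats algorithms and hardness, and Sect. 7 concludes.

## 2 Systems of Sum Constraints and Their Applications

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. The $i$th unit vector is $e^i$, and $\chi^S$ is the incidence vector of $S$.

**Definition 1.** *Let $S_1,\dots,S_d\subseteq[n]$, let $t_1\le\dots\le t_d$ be integers, and let $1\le m\le d$. Let $l\in\mathbb R^n$ and $u\in(\mathbb R\cup\{+\infty\})^n$ satisfy $l\le u$. An* assignment *is an injective map $\sigma$ from the* tasks *$[m]$ to the* positions *$[d]$. Put $y^\sigma_k=t_{\sigma(k)}$ and $z^\sigma_k(x)=x(S_{\sigma(k)})$. The feasible set of the system is*

$$F=\{(x,y^\sigma,z^\sigma(x)):\ l\le x\le u,\ \sigma\text{ an assignment}\}\,.\tag{2}$$

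When the $t_j$ are distinct, $F$ describes $m$ sum constraints with index domain $\{t_1,\dots,t_d\}$, together with alldifferent$(y_1,\dots,y_m)$. Listing a pair $(t_j,S_j)$ several times allows that value to be used as many times.

**Definition 2.** *Let $T_i=\{j:i\in S_j\}$, $B=\{i:l_i<u_i<\infty\}$ and $R=\{i:u_i=\infty\}$. The system is* monotone *if, for each $i\in B$, the set $T_i$ is an initial or a final segment of $[d]$, possibly empty.*

Every system with $B=\emptyset$ is monotone, including the one in (1). So is every system with $S_1\subseteq\dots\subseteq S_d$, whatever its bounds.

### 2.1 The Sequence Dependent Cumulative Cost Problem

In this problem (SDCCP) [18], $n$ tasks receive distinct positions $q_1,\dots,q_n\in[n]$. The variable $p_j$ holds a number attached to the task in position $j$. The model maximizes $\sum_kc_kv_k$, where

$$v_k=p_1+\dots+p_{q_k-1},\qquad k\in[n]\,.\tag{3}$$

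It also has element constraints linking $p$ to $q$, and windows $L_k\le q_k\le U_k$.

By the *SDCCP system* we mean the relaxation consisting of (3), alldifferent$(q)$ and finite bounds on $p$. It is the monotone system with $m=d=n$, $t_j=j$, $S_j=[j-1]$ and $(x,y,z)=(p,q,v)$.

## 3 Relaxations of Conjunctions of Global Constraints

Hybrid solvers usually pass a separate linear relaxation of each global constraint to the LP solver [7]. One sum constraint is a union of $d$ polyhedra, so Balas's formulation [3] gives its closed hull for any bounds. Anderson et al. [1] give strong formulations without copies of $x$ for the related maximum of affine functions over a box. Our contribution therefore concerns several constraints. There the disjunction has $d!/(d-m)!$ alternatives, and Balas's formulation has exponential size.

Kim, Tawarmalani and Richard [9] convexify sets that are invariant under permutations of one vector, or under independent permutations of several vectors. Their approach, which builds on Rado's theorem [13], handles (3) when $p\ge0$ and $q$ is projected out. It does not apply directly to $F$, which is invariant only when $y$ and $z$ are permuted together.

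Several ingredients of our proofs are known:

- The passage from supermodular functions to envelopes is due to Lovász [11] and was developed by Tawarmalani, Richard and Xiong [16].
- Maximizing out variables over a lattice preserves supermodularity [17].
- The alternating sign matrix polytope was described in [4,15], and the lattice structure of corner sums appears in [10]. Striker [15] showed that multiplication by a monotone vector projects this polytope onto a permutahedron. This is essentially the case $\beta=0$ of Proposition 1.
- The splitting in the proof of Proposition 1 is a partial Legendre transform. It is related to the decomposition of planar transport into two one-dimensional moves [2].
- The unary encoding in Sect. 5 is a standard device for minimum cut formulations [8].

To our knowledge, Proposition 1 for general $\beta$, Lemma 1 for several tasks, and the resulting joint hull are new.

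## 4 The Convex Hull Relaxation of the System

### 4.1 The Constant Case

For fixed $x$, let $\Pi(x)$ be the convex hull of the points $(y^\sigma,z^\sigma(x))$. The assignment polytope is integral, so $\Pi(x)$ is the projection of

$$\begin{gathered}X\ge0,\qquad\sum_jX_{jk}=1,\qquad\sum_kX_{jk}\le1,\\ y_k=\sum_jt_jX_{jk},\qquad z_k=\sum_jx(S_j)X_{jk}\,.\end{gathered}\tag{4}$$

Its support function at $(\beta,c)\in\mathbb R^m\times\mathbb R^m$ is

$$f_{\beta,c}(x)=\max_\sigma\ \{\beta\cdot y^\sigma+c\cdot z^\sigma(x)\}\,.\tag{5}$$

Adding $d-m$ tasks with $\beta_k=c_k=0$, or renumbering the tasks, leaves (5) unchanged. When studying one such function, we may thus assume $m=d$ and $c_1\le\dots\le c_d$.

Let $\mathcal A$ be the set of real $d\times d$ matrices whose rows and columns sum to 1, and in which every initial or final segment of a row or column has a nonnegative sum. This is the alternating sign matrix polytope. It contains the permutation matrices, but it also contains matrices with negative entries.

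**Proposition 1.** *Let $t_1\le\dots\le t_d$ and $c_1\le\dots\le c_d$, and let $s,\beta\in\mathbb R^d$ be arbitrary. The maximum of*

$$\sum_{j,k}(\beta_kt_j+c_ks_j)X_{jk}\tag{6}$$

*over $\mathcal A$ is attained at a permutation matrix.*

*Proof.* Let $V$ be the maximum over permutation matrices. By duality for the assignment problem, there are $\phi,\psi\in\mathbb R^d$ with $\sum_j\phi_j+\sum_k\psi_k=V$ and

$$\rho_{jk}:=\phi_j+\psi_k-\beta_kt_j-c_ks_j\ge0\quad\text{for all }j,k\,.$$

On $\mathcal A$, (6) equals $V-\sum_{j,k}\rho_{jk}X_{jk}$. We show that the last sum is nonnegative.

For $\gamma\in[c_1,c_d]$ and $\tau\in\mathbb R$, define

$$\Phi(\gamma,\tau)=\min\Big\{\sum_h\lambda_h(\psi_h-\beta_h\tau):\ \lambda\ge0,\ \sum_h\lambda_h=1,\ \sum_h\lambda_hc_h=\gamma\Big\}\,.$$

This function is convex in $\gamma$, which is a right-hand side of the linear program. It is concave in $\tau$, being a minimum of affine functions. Write $\rho=\rho'+\rho''$, where

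$$\rho'_{jk}=\Phi(c_k,t_j)-c_ks_j+\phi_j,\qquad\rho''_{jk}=\psi_k-\beta_kt_j-\Phi(c_k,t_j)\,.$$

Taking $\lambda=e^k$ gives $\rho''_{jk}\ge0$. Averaging the inequalities $\psi_h-\beta_ht_j\ge c_hs_j-\phi_j$ with a minimizing $\lambda$ gives $\rho'_{jk}\ge0$.

Each row of $\rho'$ lists the values of a convex function at $c_1\le\dots\le c_d$. Each column of $\rho''$ lists the values of a convex function at $t_1\le\dots\le t_d$. Each of these sequences is therefore nonnegative, nonincreasing up to some index, and nondecreasing afterwards. Its level sets express it as a nonnegative combination of incidence vectors of initial and final segments. Hence every $X\in\mathcal A$ satisfies $\sum_k\rho'_{jk}X_{jk}\ge0$ for each $j$, and $\sum_j\rho''_{jk}X_{jk}\ge0$ for each $k$. Adding these inequalities finishes the proof. □

### 4.2 The Variable Case

In the rest of Sect. 4 the system is monotone. For $i\in B$, put

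$$(a_i,\Delta_i)=\begin{cases}(l_i,\ u_i-l_i)&\text{if }T_i\text{ is a final segment,}\\(u_i,\ l_i-u_i)&\text{otherwise,}\end{cases}\qquad\xi_i=\frac{x_i-a_i}{\Delta_i}\,.$$

The bounds on $x_i$ become $0\le\xi_i\le1$. Put $a_i=l_i$ for $i\notin B$, and $x^A=a+\sum_{i\in A}\Delta_ie^i$ for $A\subseteq B$.

The advantage of $\mathcal A$ over the assignment polytope is that it carries a lattice structure. For $j,k\in[d+1]$, define the corner sums $H_{jk}=\sum_{j'\ge j,\,k'\ge k}X_{j'k'}$. The matrix $X$ is recovered as

$$X_{jk}(H)=H_{jk}-H_{j+1,k}-H_{j,k+1}+H_{j+1,k+1}\,.$$

Differences of adjacent corner sums are sums over final segments of rows or columns. So $\mathcal A$ corresponds bijectively to the set $\mathcal H$ defined by

$$H_{d+1,k}=H_{j,d+1}=0,\quad H_{j1}=d+1-j,\quad H_{1k}=d+1-k\qquad(j,k\in[d+1]),\tag{7}$$

$$0\le H_{jk}-H_{j+1,k}\le1,\quad0\le H_{jk}-H_{j,k+1}\le1\qquad(j,k\in[d])\,.\tag{8}$$

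These constraints fix entries or bound differences of two entries. Thus $\mathcal H$ is closed under the entrywise maximum $\vee$ and minimum $\wedge$.

**Lemma 1.** *For all $\beta,c\in\mathbb R^m$, the function $A\mapsto f_{\beta,c}(x^A)$ is supermodular on the subsets of $B$.*

*Proof.* Assume $m=d$ and $c_1\le\dots\le c_d$. Define

$$\Lambda(H)=\sum_{j,k}\big(\beta_kt_j+c_k\,a(S_j)\big)X_{jk}(H),\qquad W_i(H)=\Delta_i\sum_{j\in T_i}\sum_kc_kX_{jk}(H)\,.$$

Proposition 1 with $s_j=x^A(S_j)$ gives

$$f_{\beta,c}(x^A)=\max_{H\in\mathcal H}\Big\{\Lambda(H)+\sum_{i\in A}W_i(H)\Big\}\,.\tag{9}$$

For $i\in B$, choose $j_i\in[d+1]$ so that $T_i=\{j_i,\dots,d\}$ if $\Delta_i>0$, and $T_i=[j_i-1]$ if $\Delta_i<0$. Summation by parts yields

$$\sum_{j\ge j_i}\sum_kc_kX_{jk}(H)=c_1(d+1-j_i)+\sum_{k=2}^d(c_k-c_{k-1})H_{j_ik}\,.$$

The corresponding sum over $j<j_i$ is $\sum_kc_k$ minus this quantity. For either sign of $\Delta_i$, there is therefore a constant $\kappa_i$, independent of $\beta$, such that on $\mathcal H$

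$$W_i(H)=\kappa_i+|\Delta_i|\sum_{k=2}^d(c_k-c_{k-1})H_{j_ik}\,.\tag{10}$$

In particular, $W_i$ is nondecreasing in $H$.

Let $H$ and $H'$ attain (9) for $A$ and $A'$. Use $H\vee H'$ for $A\cup A'$, and $H\wedge H'$ for $A\cap A'$. These two matrices add up to $H+H'$, so the total contribution of $\Lambda$ is unchanged, as is that of each $W_i$ with $i\in A\cap A'$. For $i$ in exactly one of $A$ and $A'$, the contribution becomes $W_i(H\vee H')$ and does not decrease. Hence

$$f_{\beta,c}(x^{A\cup A'})+f_{\beta,c}(x^{A\cap A'})\ge f_{\beta,c}(x^A)+f_{\beta,c}(x^{A'})\,.\qquad\square$$

We need some notation for the main theorem. Let $b=|B|$. For an ordering $\pi=(i_1,\dots,i_b)$ of $B$, let $A_r=\{i_1,\dots,i_r\}$, with $A_0=\emptyset$. For a function $f$ of $x$, define the affine function

$$L_\pi[f](x)=f(x^{A_0})+\sum_{r=1}^b\big(f(x^{A_r})-f(x^{A_{r-1}})\big)\,\xi_{i_r}\,.\tag{11}$$

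For $i\in R$, let $\Gamma_i$ be the convex hull of the points $(0,z^\sigma(e^i))$. Its support function at $(\beta,c)$ is $f_{0,c}(e^i)$.

**Theorem 1.** *Let the system be monotone, and let $(x,y,z)$ satisfy $l\le x\le u$. Fix an ordering of $B$ with $\xi_{i_1}\ge\dots\ge\xi_{i_b}$. Put $\delta_r=\xi_{i_r}-\xi_{i_{r+1}}$ for $0\le r\le b$, with the conventions $\xi_{i_0}=1$ and $\xi_{i_{b+1}}=0$. The following are equivalent.*

*(a) The point $(x,y,z)$ lies in the closed convex hull of $F$.*

*(b) For all $\beta,c\in\mathbb R^m$ and every ordering $\pi$ of $B$,*

$$\beta\cdot y+c\cdot z\ \le\ L_\pi[f_{\beta,c}](x)+\sum_{i\in R}f_{0,c}(e^i)\,(x_i-l_i)\,.\tag{12}$$

*(c) For the fixed ordering,*

$$(y,z)\ \in\ \sum_{r=0}^b\delta_r\,\Pi(x^{A_r})+\sum_{i\in R}(x_i-l_i)\,\Gamma_i\,.\tag{13}$$

*Proof.* Let $\bar x$ be obtained from $x$ by lowering $x_i$ to $l_i$ for all $i\in R$.

(a) ⇒ (b): It suffices to check (12) on $F$. Write $f=f_{\beta,c}$. For any ordering $\pi$ and any $A\subseteq B$, Lemma 1 gives

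$$\begin{aligned}f(x^A)-f(x^\emptyset)&=\sum_{r:\,i_r\in A}\big(f(x^{A\cap A_r})-f(x^{A\cap A_{r-1}})\big)\\&\le\sum_{r:\,i_r\in A}\big(f(x^{A_r})-f(x^{A_{r-1}})\big)\,.\end{aligned}$$

That is, $f\le L_\pi[f]$ at every point $x^A$. Since $f$ is convex and $\bar x$ is a convex combination of these points, $f(\bar x)\le L_\pi[f](\bar x)=L_\pi[f](x)$. For every assignment $\sigma$ we have

$$z^\sigma(x)=z^\sigma(\bar x)+\sum_{i\in R}(x_i-l_i)z^\sigma(e^i)\,,$$

and (12) follows from (5).

(b) ⇒ (c): For the fixed ordering, the $\delta_r$ are nonnegative and $L_\pi[f](x)=\sum_r\delta_rf(x^{A_r})$. The right-hand side of (12) is then the support function of the polytope in (13). Since (12) holds for all $(\beta,c)$, the point $(y,z)$ belongs to that polytope.

(c) ⇒ (a): The $\delta_r$ sum to 1, and $\bar x=\sum_r\delta_rx^{A_r}$. By (13), $(x,y,z)$ is a convex combination of points $(x^{A_r},y^\sigma,z^\sigma(x^{A_r}))\in F$, plus a nonnegative combination of vectors $(e^i,0,z^\sigma(e^i))$ with $i\in R$. Each of these vectors is the direction of a half-line contained in $F$. It is therefore a recession direction of the closed convex hull. □

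The proof also shows that the closed hull is a polyhedron. When $R=\emptyset$, the set $F$ is compact and no closure is needed. After projecting out $y$, we can name a finite subfamily of (12) that suffices. Let $M^+_h(x)$ and $M^-_h(x)$ be the sums of the $h$ largest and the $h$ smallest of the numbers $x(S_1),\dots,x(S_d)$.

**Corollary 1.** *For a monotone system, the projection of the closed hull onto $(x,z)$ is given by $l\le x\le u$ and*

$$\begin{aligned}z(K)&\le L_\pi[M_h^+](x)+\sum_{i\in R}\min\{h,|T_i|\}\,(x_i-l_i),\\ z(K)&\ge L_\pi[M_h^-](x)+\sum_{i\in R}\max\{0,\,h+|T_i|-d\}\,(x_i-l_i),\end{aligned}\tag{14}$$

*for all orderings $\pi$ and all nonempty $K\subseteq[m]$, where $h=|K|$.*

*Proof.* Projecting (13) shows that the inequalities (12) with $\beta=0$ describe the projection. Those with $c=\pm\chi^K$ are (14).

Any $c$ is a nonnegative combination of the vectors $\chi^{\{k:c_k\ge\theta\}}$ and $-\chi^{\{k:c_k\le-\theta\}}$, with $\theta>0$. Given any $x$, assign the largest values $x(S_j)$, in order, to the tasks with positive $c_k$. Assign the smallest values, in order, to the tasks with negative $c_k$. This assignment is optimal for all of those vectors at once. So $f_{0,c}$ is the same nonnegative combination of their functions, and (12) for $(0,c)$ follows from (14). □

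For $m=1$, $l=0$ and $u=\infty$, the inequalities (14) are exactly (1).

## 5 Comparing Alternative Relaxations for the SDCCP

In the SDCCP, the sums enter the rest of the model only through the objective, whose coefficients are known. In this situation the hull has a compact formulation. Consider a monotone system with $m=d$ and finite bounds, fix $c_1\le\dots\le c_d$, and let

$$F_c=\{(x,y,\zeta):\ \zeta\le c\cdot z\text{ for some }z\text{ with }(x,y,z)\in F\}\,.$$

We use three groups of variables, all restricted to $[0,1]$:

- $\xi_i$, for $i\in B$;
- $\eta^h_{jk}$, for $j,k\in[d+1]$ and $h\in[d]$, standing for the statement $H_{jk}\ge h$;
- $\omega^h_{ik}$, for $i\in B$, $2\le k\le d$ and $h\in[d]$, standing for the product $\xi_i\eta^h_{j_ik}$.

Put $\eta^{d+1}_{jk}=0$ and $H_{jk}=\sum_h\eta^h_{jk}$. Wherever (7) prescribes $H_{jk}$, fix $\eta^h_{jk}$ to 1 if $h$ is at most the prescribed value, and to 0 otherwise. Let $Q$ be the polytope defined by these conditions and

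$$\eta^{h+1}_{jk}\le\eta^h_{j+1,k}\le\eta^h_{jk},\qquad\eta^{h+1}_{jk}\le\eta^h_{j,k+1}\le\eta^h_{jk}\qquad(j,k,h\in[d]),\tag{15}$$

$$\omega^h_{ik}\le\xi_i,\qquad\omega^h_{ik}\le\eta^h_{j_ik}\,.\tag{16}$$

Summing (15) over $h$ gives (8), so $H\in\mathcal H$ at every point of $Q$.

**Theorem 2.** *For a monotone system with $m=d$, finite bounds and $c_1\le\dots\le c_d$, the convex hull of $F_c$ is the projection onto $(x,y,\zeta)$ of the constraints $(\xi,\eta,\omega)\in Q$ and*

$$x=a+\sum_{i\in B}\Delta_i\xi_ie^i,\qquad y_k=\sum_jt_jX_{jk}(H)\quad(k\in[d]),\tag{17}$$

$$\zeta\le\sum_{j,k}c_k\,a(S_j)X_{jk}(H)+\sum_{i\in B}\Big(\kappa_i\xi_i+|\Delta_i|\sum_{k=2}^d(c_k-c_{k-1})\sum_h\omega^h_{ik}\Big)\,,\tag{18}$$

*with $j_i$ and $\kappa_i$ as in (10). For the SDCCP system, this formulation has $O(n^3)$ variables and constraints.*

*Proof.* Let $P$ be the projection. Given $A\subseteq B$ and $\sigma$, take $\xi=\chi^A$, let $\eta$ encode the corner sums of the permutation matrix of $\sigma$, and put $\omega^h_{ik}=\xi_i\eta^h_{j_ik}$. This is a point of $Q$. At this point (17) gives $(x^A,y^\sigma)$, and by (10) the right-hand side of (18) is $c\cdot z^\sigma(x^A)$. As $z^\sigma$ is linear and the box is the convex hull of the $x^A$, we get $\operatorname{conv}(F_c)\subseteq P$.

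Each of the two sets is a polytope plus the ray along which $\zeta$ decreases. So it remains to compare their maxima for objectives $\mu\cdot x+\beta\cdot y+\theta\zeta$ with $\theta\ge0$. The maximum over $P$ is the maximum of an affine function over $Q$. Every constraint of $Q$ bounds one variable or compares two variables. The constraint matrix is thus totally unimodular, and the maximum is attained at a 0/1 point, say with $\xi=\chi^A$.

At that point $\omega^h_{ik}\le\xi_i\eta^h_{j_ik}$, and the coefficients of $\omega$ in (18) are nonnegative. By (10) and Proposition 1, the maximum is at most

$$\mu\cdot x^A+\sum_{j,k}\big(\beta_kt_j+\theta c_kx^A(S_j)\big)X_{jk}(H)\ \le\ \mu\cdot x^A+f_{\beta,\theta c}(x^A)\,.\tag{19}$$

The last value is attained in $F_c$. □

The natural competitor is the first level of the reformulation-linearization technique (RLT) [14]. It multiplies the constraints on $X$ in (4) by $x_i-l_i$ and $u_i-x_i$, and replaces every product $x_iX_{jk}$ by a new variable. It contains Balas's formulation of each sum constraint and the hull of alldifferent. For the SDCCP system it also has size $O(n^3)$.

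The following example shows that the joint hull can be strictly tighter. Let $n=5$, $p_1=p_4=p_5=1$ and $p_2,p_3\in[0,2]$. Take $c=-\beta=(1,1,0,0,0)$. Then $f_{\beta,c}$ is the sum of the two largest of

$$-1,\quad-1,\quad p_2-2,\quad p_2+p_3-3,\quad p_2+p_3-3\,.$$

At $(p_2,p_3)=(0,0),(2,0),(2,2)$ it equals $-2,-1,2$, respectively. So (12) gives

$$v_1+v_2-q_1-q_2\ \le\ -2+\tfrac12p_2+\tfrac32p_3\,.\tag{20}$$

Form three scenarios with these three values of $(p_2,p_3)$. Place tasks 1 and 2 in positions $(1,2)$, $(3,3)$ and $(4,5)$, respectively. Put $X_{jk}=(1-X_{j1}-X_{j2})/3$ for $k=3,4,5$, and give every product variable its true value.

In each scenario, all rows and columns of $X$ sum to 1. The only negative entries are $X_{33},X_{34},X_{35}$ in the second scenario. They equal $-1/3$ there and $1/3$ in the other two. For each of the factors $1$, $p_2$, $2-p_2$, $p_3$ and $2-p_3$, the value in the second scenario is at most the sum of the values in the other two. Hence the average of the scenarios satisfies all RLT constraints. However, (20) is tight in the first and third scenarios and violated by 1 in the second, so the average violates it by $1/3$.

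## 6 Implementation of the Relaxation

The descriptions above lead directly to algorithms.

**Theorem 3.** *For a monotone system with rational data, separation over the closed hull of $F$ takes polynomial time. Linear optimization over $F$ reduces to one minimum cut, in a network with $O(d^3+|B|d^2)$ nodes and arcs, and $|R|+1$ assignment problems.*

*Proof.* To separate a point, check the bounds and sort $\xi$. Then minimize the $\ell_1$-distance from $(y,z)$ to the polytope in (13). This is a linear program with one copy of the assignment polytope for each of at most $n+1$ summands. If the distance is zero, the point is in the hull. Otherwise, the dual multipliers of the $2m$ equations for $(y,z)$ give a pair $(\beta,c)$ for which $\beta\cdot y+c\cdot z$ exceeds the support function of the polytope. The corresponding inequality (12) is violated, and its coefficients are values of assignment problems.

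The maximum of $\mu\cdot x+\beta\cdot y+c\cdot z$ is infinite if $\mu_i+f_{0,c}(e^i)>0$ for some $i\in R$. Otherwise we may fix $x_i=l_i$ for all $i\in R$. Add tasks with zero coefficients until $m=d$, and sort $c$. By Theorem 2, we must maximize an affine function over the 0/1 points of $Q$. The constraints (15) and (16) are implications between pairs of variables. This is a maximum weight closure problem, which is solved by one minimum cut [12]. If the solution has $\xi=\chi^A$, then $x^A$ is optimal by (19). One more assignment problem gives $\sigma$. □

### 6.1 Computational Limits

Tractability is lost under two natural extensions of the hypotheses.

**Theorem 4.** *Let $m=d$ and $t_j=j$, with all bounds finite. Maximizing a linear function is strongly NP-hard in each of the following cases.*

*(a) The feasible set is $F$, and each $T_i$ is a set of consecutive positions, not necessarily an initial or final segment.*

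*(b) The feasible set is that of the SDCCP system with $l\ge0$, together with windows $L_k\le q_k\le U_k$.*

The proof uses a lemma that splits an assignment problem into independent groups.

**Lemma 2.** *Let $m=d$. Partition tasks and positions into groups numbered $1,\dots,N$, each with the same positive number of tasks as of positions. Let $g_k$ and $g'_j$ be the groups of task $k$ and position $j$. Suppose $c_k=Mg_k+\gamma_k$ and $s_j=Mg'_j+w_j$, where $|\gamma_k|,|w_j|\le C$, $C\ge1$ and $M=7d^2C^2$. Then every assignment that keeps all tasks in their groups has a larger value $\sum_kc_ks_{\sigma(k)}$ than every assignment that does not. For the former, this value is*

$$M^2\sum_kg_k^2+M\sum_kg_k\gamma_k+M\sum_jg'_jw_j+\sum_k\gamma_kw_{\sigma(k)}\,.$$

*Proof.* Expand the products. The coefficient of $M^2$ is the integer

$$\sum_kg_kg'_{\sigma(k)}=\sum_kg_k^2-\tfrac12\sum_k(g_k-g'_{\sigma(k)})^2\,.$$

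It drops by at least 1 if some task leaves its group. The remaining terms have absolute value at most $2d^2CM+dC^2<M^2/2$ in total. The displayed value follows from the same expansion when $g'_{\sigma(k)}=g_k$ for all $k$. □

*Proof of Theorem 4.* We reduce from unweighted maximum cut, which is NP-hard [5]. Let the graph have vertex set $[\nu]$, edge set $E$, and no isolated vertices.

In both constructions, $x(S_j)$ equals $s_j=Mg'_j+w_j$ up to a common additive constant. Each $w_j$ is an affine function of variables ranging over $[0,1]$. We start from the objective $c\cdot z-M\sum_jg'_jw_j$. By Lemma 2, its maximum over $\sigma$ is a known constant plus the maximum of $\sum_k\gamma_kw_{\sigma(k)}$ over assignments that respect the groups.

Each edge gets a group with one position for each endpoint, and two tasks with $\gamma=\pm1$ and no windows. If its positions are $j$ and $j'$, this group contributes $|w_j-w_{j'}|$.

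(a) List the positions of each vertex $\alpha$ consecutively. For such a position $j$, let $S_j$ consist of a term $\lambda_\alpha\in[0,1]$ and a term fixed at $Mg'_j$ that occurs in no other set. Then $w_j=\lambda_\alpha$, and we can take $C=1$. The problem is to maximize $\sum_{\alpha\alpha'\in E}|\lambda_\alpha-\lambda_{\alpha'}|$ over the cube. By convexity, the optimum is the size of a maximum cut.

(b) Give each vertex $\alpha$, in turn, a block of consecutive positions. The block consists of a first position, a second position, the positions of its edges, and a last position. Introduce $\lambda_\alpha,\lambda'_\alpha\in[0,1]$, and put $D_\alpha=\sum_{\alpha'<\alpha}(\lambda_{\alpha'}+\lambda'_{\alpha'}-1)$. Within the block, let

$$w_j=\begin{cases}D_\alpha&\text{at the first position,}\\D_\alpha+\lambda_\alpha&\text{at the second position and the edge positions,}\\D_\alpha+\lambda_\alpha+\lambda'_\alpha&\text{at the last position.}\end{cases}$$

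Every difference $p_j=s_{j+1}-s_j$ is a constant, or a constant plus a variable that occurs in no other difference. With $p_d=0$, the vector $p$ thus ranges over a box. Moreover, $p([j-1])=s_j-s_1$, and $s_1$ is constant.

Let $K=\nu|E|+1$ and $C=2K$. The first, second and last positions of the block form a group with three tasks. One has $\gamma=2K$ and may not be later than the second position. One has $\gamma=-2K$ and may not be earlier than the second position. The third has $\gamma=0$ and no window.

The three feasible assignments within this group contribute $-2K\lambda_\alpha$, $-2K(\lambda_\alpha+\lambda'_\alpha)$ and $-2K\lambda'_\alpha$. After adding $K(\lambda_\alpha+\lambda'_\alpha)$ to the objective, the best of them contributes $K|\lambda_\alpha-\lambda'_\alpha|$. The problem is therefore to maximize

$$K\sum_\alpha|\lambda_\alpha-\lambda'_\alpha|+\sum_{\alpha\alpha'\in E}|D_\alpha+\lambda_\alpha-D_{\alpha'}-\lambda_{\alpha'}|\,.$$

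This function is convex, so it has a 0/1 maximizer. The second sum is at most $\nu|E|<K$, which forces $\lambda'_\alpha=1-\lambda_\alpha$ for all $\alpha$ at such a maximizer. Then every $D_\alpha$ is zero, and the optimum is $K\nu$ plus the size of a maximum cut.

Finally, add a constant $\Theta$ to every $p_j$ to make the bounds nonnegative. This adds $\Theta(q_k-1)$ to $v_k$, which we cancel by subtracting $\Theta\sum_kc_k(q_k-1)$ from the objective. All numbers in both reductions are polynomially bounded. □

Polynomial separation over a rational polytope implies polynomial optimization [6]. So neither class of hulls in Theorem 4 can be separated in polynomial time unless P = NP. The theorem concerns systems whose terms range freely over a box, and makes no claim about the complexity of the SDCCP itself.

## 7 Conclusions

We have extended the convex hull of the sum constraint to monotone systems of such constraints under alldifferent, with bounds on the terms and with the index variables retained. Separation and optimization remain polynomial. For the SDCCP system with fixed costs, the hull has a cubic-size formulation that can be strictly tighter than first-level RLT. With windows, the inequalities remain valid, but optimizing over the exact hull is NP-hard.

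We have not obtained an irredundant list of facets in the full space of $(x,y,z)$. We also leave open whether that hull has a polynomial-size extended formulation, since the one in Theorem 2 depends on the order of the costs. The effect of the inequalities within a hybrid solver remains to be tested.
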